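\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\QED}{\hfill$\Box$\par\medskip}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf A Regularized Conditional Gradient Method\\[4pt]
with the Optimal Complexity Estimate\\[4pt]
and the Exact Range of Its Strong Convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's regularized conditional gradient method converges strongly to the minimum-norm solution of a smooth convex problem in a Hilbert space and reaches accuracy $\alpha$ in $O(\alpha^{-1-2\sigma})$ iterations, where $\sigma>0$. We give a method with the same convergence property and the optimal estimate $O(\alpha^{-1})$. It solves two linear problems over the original feasible set per iteration and needs no problem constants. We then determine how far this result extends in Banach spaces. For feasible sets contained in a convex symmetric weakly compact set $K$, strong convergence with the estimate $O(\alpha^{-1})$ is attainable if $K$ is super weakly compact. Otherwise no method based on linear minimization, even a randomized one, can guarantee strong convergence together with any rate for the objective values.
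\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min_{x\in D} f(x),
\end{equation}
where $D$ is a convex weakly compact set in a real Banach space $X$ and $f$ is a convex function with Lipschitz continuous gradient. We write $D^*(f)$ for the set of solutions, $f^*$ for the optimal value, and $\Delta(x)=f(x)-f^*$. The conditional gradient method \cite{FW,LP} only minimizes linear functions over $D$ and gives $\Delta(x^k)=O(1/k)$; see \cite{Xu} for Banach spaces. Its iterates, however, may fail to converge even in finite dimensions \cite{BCP}.

Konnov \cite{Kon} combined Tikhonov regularization with the gradient projection and conditional gradient methods in Hilbert spaces. Both of his methods converge strongly to the minimum-norm solution and reach accuracy $\alpha$ in $O(\alpha^{-1-2\sigma})$ iterations. His proof of strong convergence requires $\sigma>0$. For projection methods this loss can be avoided: see Sabach and Shtern \cite{SS} for the rate $O(1/k)$ and Shehu \cite{She} for strong convergence with the rate $o(1/k^2)$. We therefore deal only with the conditional gradient theorem.

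The closest later results concern convex bilevel problems in $\mathbb R^n$. The method of Giang-Tran, Ho-Nguyen and Lee \cite{GHL} uses linear minimization over $D$. It has the rate $O(k^{-p})$ for $f$ and $O(k^{-(1-p)})$ for the regularizing function, where $p\in(0,1)$, and it reaches $O(1/k)$ for $f$ under quadratic growth. Jiang et al.\ \cite{JAMH} and Doron and Shtern \cite{DS} obtain the estimate $O(1/\alpha)$ with other subproblems: linear minimization over the intersection of $D$ with a half-space, and over level sets of the regularizing function, respectively.

We prove three results.

(a) In a Hilbert space, under the assumptions of \cite[Section 5]{Kon}, a single-level method converges strongly to the minimum-norm solution and has the complexity estimate $O(1/\alpha)$. This order is optimal.

(b) The same method works in $L_p$ for $1<p<\infty$. After a change of norm it works on all weakly compact convex subsets of $L_1[0,1]$, and on all closed convex subsets of any convex symmetric super weakly compact set. The constant in the estimate does not depend on any modulus of convexity or smoothness of the space.

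(c) Super weak compactness is also necessary. Without it, strong convergence is incompatible with every prescribed rate for $\Delta(x^k)$, however slow.

The usual analysis needs a regularization parameter $\varepsilon_k\gg 1/k$ for strong convergence and then bounds $\Delta(x^k)$ by $O(\varepsilon_k)$. Our method records how much of the admissible error of order $1/k$ is still unspent and takes $\varepsilon_k$ proportional to this amount.

Several ingredients come from earlier work. Our rule is related to the discrepancy principle \cite{Mor} and to the online choice of the regularization parameter in \cite{SHK}. Upper estimates of $f^*$ from an auxiliary run are used in \cite{JAMH,DS}. The logarithmic argument in Lemma \ref{l:avg} is familiar from multiplicative updates \cite{CMS}. Step 2 of the method is dual averaging \cite{Nes}; see \cite{AW} for the relation between such updates and conditional gradients, and \cite{ST} for the role of Banach space geometry in online optimization. The lower bound uses a resisting oracle in the sense of \cite{NY}. Its decreasing margins, which favor earlier answers, resemble a device in \cite{WGKT}.

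\section{Basic assumptions and auxiliary properties}

Let $U^*$ be the closed unit ball of the dual space $X^*$. For a bounded set $K\subset X$ and $g\in X^*$, put $\|g\|_K=\sup_{x\in K}|\ip gx|$. We use the following definitions.

(a) The norm has the {\em Kadec--Klee property} if $x^k\to x$ weakly and $\|x^k\|\to\|x\|$ imply $x^k\to x$ strongly.

(b) Points $z^1,\dots,z^N$ form a {\em James $\theta$-sequence} if
$$
\operatorname{dist}\big(\conv\{z^1,\dots,z^j\},\conv\{z^{j+1},\dots,z^N\}\big)\ge\theta,\quad j=1,\dots,N-1.
$$

(c) A bounded closed convex set is {\em super weakly compact} if, for each $\theta>0$, the James $\theta$-sequences in it have bounded length.

Definition (c) is equivalent to the usual one, that the ultrapowers of the set are weakly compact; see \cite{CCWZ,LR}. The unit ball of $X$ is super weakly compact if and only if $X$ is superreflexive \cite{Jam}.

\medskip
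{\bf (A1)} {\em $D$ is a nonempty convex weakly compact subset of $X$. The function $f$ is convex and differentiable on $D$, and $f'$ is Lipschitz continuous on $D$ with constant $L$.}
\medskip

Under (A1),
\begin{equation}\label{desc}
0\le f(y)-f(x)-\ip{f'(x)}{y-x}\le 0.5L\|y-x\|^2\quad\forall x,y\in D.
\end{equation}
Hence $f$ is weakly lower semicontinuous on $D$, and $D^*(f)$ is nonempty, convex and weakly compact. We put
$$
B=\operatorname{diam}D,\qquad R=\sup_{x\in D}\|x\|,\qquad \rho=\min_{x\in D^*(f)}\|x\|.
$$

{\bf (A2)} {\em A convex function $q:U^*\to[0,1]$ is given such that, with
$$
d(g,h)=q(g)+q(h)-2q\big((g+h)/2\big),
$$
the relation $d(g^n,h^n)\to0$ implies $\|g^n-h^n\|_D\to0$.}

\medskip
{\bf (A3)} {\em The norm of $X$ is strictly convex and has the Kadec--Klee property.}
\medskip

Under (A1) and (A3) there is exactly one solution of norm $\rho$. We denote it by $x_n^*$. The next two known results show when (A2) and (A3) can be arranged.

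\begin{proposition}[\cite{Bea}; see also \cite{Raj}]\label{p:bea}
Let $K\subset X$ be convex, symmetric and super weakly compact. Then $X^*$ has an equivalent norm $|\cdot|$ such that $|g^n|=|h^n|=1$ and $|g^n+h^n|\to2$ imply $\|g^n-h^n\|_K\to0$.
\end{proposition}

In the language of operators, the adjoint of a super weakly compact operator $T$ is super weakly compact, and hence uniformly convexifying. Here $T$ is the inclusion into $X$ of the span of $K$, normed so that $K$ is its unit ball, and $\|T^*g\|=\|g\|_K$.

\begin{proposition}[\cite{Tro}]\label{p:tro}
A Banach space that is the closed linear span of a weakly compact set has an equivalent locally uniformly convex norm. Such a norm satisfies {\rm (A3)}.
\end{proposition}

\begin{lemma}\label{l:q}
Let $K$ be convex, symmetric and super weakly compact. Then one function $q$ satisfies {\rm (A2)} for all $D\subset K$.
\end{lemma}
{\bf Proof.} Scale the norm from Proposition \ref{p:bea} so that $|g|\le1$ on $U^*$, and put $q(g)=|g|^2$. Then
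$$
d(g,h)=|g|^2+|h|^2-0.5|g+h|^2\ge0.5(|g|-|h|)^2.
$$
If $d(g^n,h^n)\to0$, every subsequence has a further subsequence along which $|g^n|\to r$, $|h^n|\to r$ and $|g^n+h^n|\to2r$ for some $r\ge0$. Along it $\|g^n-h^n\|_K\to0$. This is clear for $r=0$, and for $r>0$ we apply Proposition \ref{p:bea} to $g^n/|g^n|$ and $h^n/|h^n|$. \QED

If $X$ is a Hilbert space or $L_p$ with $1<p<\infty$, then $X$ and $X^*$ are uniformly convex. Hence (A3) holds, and the same proof gives (A2) for every bounded $D$ with $q(g)=0.5\|g\|^2$. In a Hilbert space our assumptions thus reduce to those of \cite[Section 5]{Kon}.

As a nonreflexive example, take $L_1[0,1]$ with an equivalent norm from Proposition \ref{p:tro}. A suitable multiple of $\int g^2$ satisfies (A2) for every weakly compact $D$. Indeed, $d(g,h)$ is then a multiple of $\|g-h\|_2^2$, the set $D$ is uniformly integrable by the Dunford--Pettis theorem, and
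$$
|\ip{g-h}{s}|\le t\|g-h\|_2+\|g-h\|_\infty\int_{\{|s|>t\}}|s|\qquad\forall t>0.
$$

\begin{lemma}\label{l:kk}
Let {\rm (A1)} and {\rm (A3)} hold. If $x^k\in D$, $\Delta(x^k)\to0$ and $\limsup\|x^k\|\le\rho$, then $x^k\to x_n^*$ strongly.
\end{lemma}
{\bf Proof.} Every subsequence has a weakly convergent subsequence. By weak lower semicontinuity its limit is a solution of norm at most $\rho$, so it equals $x_n^*$. Thus $x^k\to x_n^*$ weakly and $\|x^k\|\to\rho$. Now apply the Kadec--Klee property. \QED

\section{Conditional gradient method with adaptive regularization}

Put $W_k=k(k+1)/2$ and $\lambda_k=2/(k+1)$, so that
$$
W_k\lambda_k=k,\qquad W_k(1-\lambda_k)=W_{k-1},\qquad 0.5W_k\lambda_k^2\le1 .
$$

\noindent{\bf Method (CGAR).}

{\em Step 0:} Choose $x^0=y^0\in D$ and any numbers $c>0$, $\eta>0$. Set $S_0=c$, $k=1$.

{\em Step 1:} Find a minimizer $t^k$ of $\ip{f'(y^{k-1})}{\cdot}$ over $D$ and set $y^k=y^{k-1}+\lambda_k(t^k-y^{k-1})$.

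{\em Step 2:} Set $\varepsilon_k=\eta k^{-3/2}\max\{S_{k-1},0\}$. Choose $g^k\in U^*$ such that
$$
F_k(g^k)\ge\sup_{U^*}F_k-\sqrt k,\quad\text{where }F_k(g)=W_{k-1}\ip{g}{x^{k-1}}-k^{3/2}q(g).
$$

{\em Step 3:} Find a minimizer $s^k$ of $\ip{f'(x^{k-1})+\varepsilon_kg^k}{\cdot}$ over $D$ and set $x^k=x^{k-1}+\lambda_k(s^k-x^{k-1})$.

{\em Step 4:} Set
$$
a_k=f(x^{k-1})+\ip{f'(x^{k-1})}{s^k-x^{k-1}},\qquad S_k=S_{k-1}+c+k\big(f(y^k)-a_k\big).
$$
Increase $k$ by one and return to Step 1.
\medskip

Step 1 is the ordinary conditional gradient method and serves only to supply the upper estimates $f(y^k)$ of $f^*$. The number $S_k/W_k$ is the unspent part of the admissible error. Step 2 does not involve $D$. In Hilbert spaces and in $L_p$, $1<p<\infty$, with $q(g)=0.5\|g\|^2$, the exact maximizer of $F_k$ is
$$
g^k=\frac{W_{k-1}J(x^{k-1})}{\max\{W_{k-1}\|x^{k-1}\|,\ k^{3/2}\}},
$$
where $J$ is the gradient of $0.5\|\cdot\|^2$. Step 3 is then a conditional gradient step for a Tikhonov function $f+0.5\varepsilon\|\cdot\|^2$ with some $\varepsilon\ge0$.

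We use the notation
$$
C_1=3LB^2+c,\qquad M=\eta^2R^2,\qquad u_k=\ip{g^k}{s^k}-\rho,
$$
and note that $|u_k|\le2R$. We first bound $S_k$ from above.

\begin{lemma}\label{l:up}
Let {\rm (A1)} hold. Then
\begin{equation}\label{bal}
W_k\Delta(x^k)+S_k\le c+C_1k,\quad k=0,1,\dots
\end{equation}
In particular, $S_k\le C_1(k+1)$.
\end{lemma}
{\bf Proof.} By (\ref{desc}), $f(x^k)\le(1-\lambda_k)f(x^{k-1})+\lambda_ka_k+0.5\lambda_k^2LB^2$. Hence
\begin{equation}\label{rec}
W_k\Delta(x^k)\le W_{k-1}\Delta(x^{k-1})+k(a_k-f^*)+LB^2.
\end{equation}
The same inequality holds for $\{y^k\}$ with $f(y^{k-1})+\ip{f'(y^{k-1})}{t^k-y^{k-1}}$ in place of $a_k$. This number is at most $f^*$ by convexity and the choice of $t^k$. Thus $W_k\Delta(y^k)\le kLB^2$, and so $k\Delta(y^k)\le2LB^2$. Adding the definition of $S_k$ to (\ref{rec}), we see that the left-hand side of (\ref{bal}) grows at iteration $k$ by at most $c+k\Delta(y^k)+LB^2\le C_1$. Its initial value is $c$. \QED

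Next we bound $S_k$ from below.

\begin{lemma}\label{l:low}
Let {\rm (A1)} hold. Then
\begin{equation}\label{mult}
S_k\ge S_{k-1}+c+\frac{\eta u_k}{\sqrt k}\max\{S_{k-1},0\},\quad k=1,2,\dots
\end{equation}
Moreover, $S_k\ge c-C_1M$ for all $k$, and $S_k\ge c$ for all $k\ge\bar k=\lceil16M\rceil+\lceil C_1M/c\rceil$.
\end{lemma}
{\bf Proof.} Let $x^*$ be a solution of norm $\rho$. By the choice of $s^k$,
$$
a_k+\varepsilon_k\ip{g^k}{s^k}\le f(x^{k-1})+\ip{f'(x^{k-1})}{x^*-x^{k-1}}+\varepsilon_k\ip{g^k}{x^*}\le f^*+\varepsilon_k\rho .
$$
Hence $f(y^k)-a_k\ge f^*-a_k\ge\varepsilon_ku_k$, which gives (\ref{mult}).

If $S_{k-1}\le0$, then $S_k\ge S_{k-1}+c$. If $S_{k-1}>0$, then
$$
S_k\ge c+\big(1-2\sqrt{M/k}\big)S_{k-1}.
$$
For $k\ge4M$ the right-hand side is at least $c$. For $k<4M$, since $S_{k-1}\le C_1k$, it is at least $c+C_1(k-2\sqrt{Mk})\ge c-C_1M$. Induction gives $S_k\ge c-C_1M$ for all $k$. We have also shown that $S_k\ge\min\{S_{k-1}+c,c\}$ for $k\ge4M$. Iterating this inequality from the index $\lceil16M\rceil$ gives the last assertion. \QED

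By (\ref{mult}), positive values of $u_k$ make $S_k$ grow multiplicatively, whereas (\ref{bal}) allows only linear growth. This limits the averages of $u_k$.

\begin{lemma}\label{l:avg}
Let {\rm (A1)} hold. There is a number $C_2$, depending only on $c$, $\eta$, $R$ and $LB^2$, such that
$$
\sum_{i=1}^k iu_i\le C_2k^{3/2}\ln(k+1),\quad k=1,2,\dots
$$
\end{lemma}
{\bf Proof.} For $i\ge\bar k$ put $\ell_i=\ln(S_i/c)$. Lemmas \ref{l:up} and \ref{l:low} give $0\le \ell_i\le\ln(C_1(i+1)/c)$. Let $i>\bar k$ and $v=\eta u_i/\sqrt i$. Then $|v|\le2\sqrt{M/i}\le1/2$, and (\ref{mult}) yields $\ell_i-\ell_{i-1}\ge\ln(1+v)\ge v-v^2$. Multiplying by $i^{3/2}/\eta$ and using $\ell_{i-1}\ge0$, we obtain
$$
iu_i\le\eta^{-1}\big(i^{3/2}\ell_i-(i-1)^{3/2}\ell_{i-1}\big)+4\eta R^2\sqrt i .
$$
The terms with $i\le\bar k$ contribute at most $2RW_{\bar k}$. Therefore, for every $k\ge1$,
$$
\sum_{i=1}^kiu_i\le2RW_{\bar k}+k^{3/2}\Big(\eta^{-1}\ln\frac{C_1(k+1)}{c}+4\eta R^2\Big),
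$$
which implies the assertion. \QED

It remains to relate these averages to $\|x^k\|$. This is the only place where the implication in (A2) is used. For $t>0$ put
$$
\omega(t)=\sup\{\ip{h-g}{s}-t\,d(g,h):\ g,h\in U^*,\ s\in D\}.
$$

\begin{lemma}\label{l:norm}
Let {\rm (A1)} and {\rm (A2)} hold. Then $0\le\omega(t)\le2R$, $\omega(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{norm}
W_k\|x^k\|\le\sum_{i=1}^ki\big(\ip{g^i}{s^i}+\omega(\sqrt i)\big)+2k^{3/2}.
\end{equation}
\end{lemma}
{\bf Proof.} The bounds on $\omega$ follow from $d\ge0$ and $d(g,g)=0$. Suppose that $\ip{h^n-g^n}{s^n}-t_nd(g^n,h^n)\ge\delta>0$ for some $g^n,h^n\in U^*$, $s^n\in D$ and $t_n\to\infty$. Then $d(g^n,h^n)\le2R/t_n\to0$ while $\|g^n-h^n\|_D\ge\delta$, contrary to (A2). Hence $\omega(t)\to0$.

Put
$$
\Phi_k=\sup_{h\in U^*}\{W_k\ip h{x^k}-k^{3/2}q(h)\}.
$$
Since $0\le q\le1$, we have $\Phi_0=0$, $\sup F_k\le\Phi_{k-1}$ and $\Phi_k\ge W_k\|x^k\|-k^{3/2}$. For any $h\in U^*$, the definition of $d$ and Step 2 give
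\begin{align*}
F_k(h)&=2F_k\big((g^k+h)/2\big)-F_k(g^k)-k^{3/2}d(g^k,h)\\
&\le\Phi_{k-1}+\sqrt k-k^{3/2}d(g^k,h).
\end{align*}
Since $W_kx^k=W_{k-1}x^{k-1}+ks^k$, it follows that
$$
\Phi_k=\sup_{h\in U^*}\{F_k(h)+k\ip h{s^k}\}\le\Phi_{k-1}+\sqrt k+k\ip{g^k}{s^k}+k\,\omega(\sqrt k).
$$
Summation gives (\ref{norm}). \QED

\begin{theorem}\label{t:conv}
Let {\rm (A1)} and {\rm (A2)} hold, and let $\{x^k\}$ be generated by {\rm (CGAR)}. Then:

{\rm (i)} for all $k\ge1$,
\begin{equation}\label{outer}
\|x^k\|\le\rho+\frac{4+2C_2\ln(k+1)}{\sqrt k}+\frac1{W_k}\sum_{i=1}^ki\,\omega(\sqrt i);
\end{equation}

{\rm (ii)} if {\rm (A3)} also holds, then $x^k\to x_n^*$ strongly.
\end{theorem}
{\bf Proof.} Substitute $\ip{g^i}{s^i}=\rho+u_i$ in (\ref{norm}), apply Lemma \ref{l:avg}, and divide by $W_k\ge k^2/2$. This gives (i). The last term in (\ref{outer}) is a weighted mean of a sequence tending to zero, so $\limsup\|x^k\|\le\rho$. By Lemmas \ref{l:up} and \ref{l:low}, $\Delta(x^k)\le C_1k/W_k$ for $k\ge\bar k$. Now (ii) follows from Lemma \ref{l:kk}. \QED

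\section{Complexity estimate}

Let $N(\alpha)$ be the least positive integer such that $\Delta(x^k)\le\alpha$ for all $k\ge N(\alpha)$. An iteration of (CGAR) uses two linear minimizations over $D$, two gradients and two values of $f$.

\begin{theorem}\label{t:compl}
Let {\rm (A1)} hold, and let $\{x^k\}$ be generated by {\rm (CGAR)}. Then
\begin{equation}\label{rate}
\Delta(x^k)\le\frac{6LB^2+2c}{k+1}\Big(1+\frac{\eta^2R^2}{k}\Big),\quad k=1,2,\dots,
\end{equation}
and for every $\alpha>0$,
$$
N(\alpha)\le\Big\lceil\frac{6LB^2+2c}{\alpha}+\eta^2R^2\Big\rceil .
$$
\end{theorem}
{\bf Proof.} Inserting $S_k\ge c-C_1M$ in (\ref{bal}) gives $W_k\Delta(x^k)\le C_1(k+M)$, which is (\ref{rate}). Put $A=2C_1/\alpha$. If $k\ge A+M$, then $k^2\ge kA+kM\ge A(k+M)$, and hence $\Delta(x^k)\le2C_1(k+M)/k^2\le\alpha$. \QED

The order $1/k$ is optimal already in Hilbert spaces, by a known example \cite{Jag,Lan}. Minimize $0.5\|x\|^2$ over the unit simplex in $\mathbb R^{2(k+1)}$, starting from a vertex. After $k$ linear minimizations that return vertices, any convex combination $x$ of the known points has at most $k+1$ nonzero coordinates. Thus $\Delta(x)\ge1/(4(k+1))=LB^2/(8(k+1))$.

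Theorems \ref{t:conv} and \ref{t:compl} therefore give the conclusion of \cite[Section 5]{Kon} at the excluded value $\sigma=0$. In a Hilbert space we also have $d(g,h)=\|g-h\|^2/4$ and $\omega(t)\le R^2/t$, so
$$
\Delta(x^k)=O(1/k),\qquad\|x^k\|\le\|x_n^*\|+O(k^{-1/2}\ln k)
$$
hold simultaneously, without any growth condition on $f$. We do not claim a rate for $\|x^k-x_n^*\|$.

\section{Necessity of super weak compactness}

Fix a convex symmetric weakly compact set $K\subset X$. An {\em instance in $K$} consists of a problem (\ref{prob}) satisfying (A1) with $D\subset K$, a point $x^0\in D$, and an {\em oracle}, that is, a map assigning to each $p\in X^*$ a minimizer of $\ip p\cdot$ over $D$.

A {\em linear minimization method} knows $K$, $x^0$ and the whole function $f$, and may use a random seed. At step $k$ it submits a functional $p^k\in X^*$, receives the answer $s^k$ of the oracle, and outputs a point
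\begin{equation}\label{hull}
x^k\in\conv\{x^0,s^1,\dots,s^k\}.
\end{equation}
Both $p^k$ and $x^k$ may be arbitrary functions of the seed and the answers already received. For fixed answers, $x^k$ and the numbers $\ip{p^k}x$, $x\in X$, are assumed measurable in the seed. For a deterministic method, (\ref{hull}) follows from feasibility of the outputs, because this convex hull is itself a feasible set consistent with the answers. The model includes line searches, averaging, fully corrective steps and regularization of any kind.

In the following construction $K$ is not super weakly compact. After scaling the norm we assume that $K$ lies in the unit ball. For some $\theta_0\in(0,1]$ it contains James $\theta_0$-sequences of every length. Replacing $K$ by the closed convex symmetric hull of countably many of them, we also assume that $K$ is separable. Let $e^1,e^2,\ldots\in U^*$ be norming functionals of a dense sequence in $K$, and put
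\begin{equation}\label{hard}
f(x)=\sum_{i=1}^\infty2^{-i}\ip{e^i}x^2,\qquad K_m=\{x\in K:\ \ip{e^i}x=0,\ i=1,\dots,m\}.
\end{equation}
The function $f$ is convex, its gradient is Lipschitz continuous with constant $2$, and $f>0$ on $K\setminus\{0\}$. The sets $K_m$ are convex, symmetric and weakly compact, and they decrease to $\{0\}$.

\begin{lemma}\label{l:deep}
{\rm (i)} For each $p\in X^*$, $\|p\|_{K_m}\to0$ as $m\to\infty$.

{\rm (ii)} Each $K_m$ contains James $\theta$-sequences of every length, where $\theta=\theta_0/6$.
\end{lemma}
{\bf Proof.} For $\delta>0$, the weakly compact sets $\{x\in K_m:|\ip px|\ge\delta\}$ decrease and have empty intersection. Hence one of them is empty, which proves (i).

Let $Tx=(\ip{e^1}x,\dots,\ip{e^m}x)$. The set $T(K)$ is a bounded neighborhood of zero in its finite-dimensional span. So finitely many translates of $(\theta_0/8)T(K)$ cover it. A subsequence of a James $\theta_0$-sequence is again one. Thus $K$ contains such sequences $\{z^j\}$ of any length with all $Tz^j$ in one translate. Then $T(z^j-z^1)=(\theta_0/4)Tw^j$ for some $w^j\in K$. The points
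$$
\big(z^j-z^1-(\theta_0/4)w^j\big)/3
$$
belong to $K_m$ and form a James sequence with constant $(\theta_0-\theta_0/2)/3=\theta$. \QED

The next lemma prepares the answer to one random query.

\begin{lemma}\label{l:block}
Let $Q$ be one of the sets $K_m$, let $\delta,\tau\in(0,1)$, and let $\nu\ge2+8/(\delta\tau)$ be an integer. Let an interval $I$ of integers be divided into $\nu$ consecutive blocks of equal length, let $z^j\in Q$ for $j\in I$, and let $p$ be a random functional. Then there exist a block $I'$, neither the first nor the last, and a finite set $E\subset Q$, both nonrandom, such that with probability at least $1-\tau$,
\begin{align}
\min_{v\in Z}\ip pv&\le\ip p{z^j-z^i}+2\delta\|p\|_Q\quad\forall i,j\in I',\label{b1}\\
\min_{v\in E}\ip pv&\le-(1-\delta)\|p\|_Q.\label{b2}
\end{align}
Here $Z=\{z^j-z^i:\ i,j\in I,\ i<\min I',\ j>\max I'\}$.
\end{lemma}
{\bf Proof.} Fix a realization of $p$ and consider the numbers $\ip p{z^j}\in[-\|p\|_Q,\|p\|_Q]$. Call an interior block bad in either of two cases:

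(a) its maximum exceeds the maximum over all preceding blocks by more than $\delta\|p\|_Q$;

(b) its minimum is below the minimum over all subsequent blocks by more than $\delta\|p\|_Q$.

If $\|p\|_Q=0$, no block is bad. Otherwise each block of type (a) raises the running maximum by more than $\delta\|p\|_Q$, so there are at most $2/\delta$ of them. The same bound holds for type (b). Taking expectations, we find an interior block $I'$ that is bad with probability at most $4/(\delta(\nu-2))\le\tau/2$. When it is not bad, a maximizing index to its left and a minimizing index to its right give (\ref{b1}).

By symmetry, $\inf_Q\ip p\cdot=-\|p\|_Q$. Hence a sufficiently long initial segment $E$ of a dense sequence in $Q$ satisfies (\ref{b2}) with probability at least $1-\tau/2$. \QED

\begin{theorem}\label{t:low}
Let $K$ be convex, symmetric and weakly compact, but not super weakly compact. There exist a convex quadratic function $f$, a point $x^0\in K$ and a number $\gamma>0$ with the following property. Take any linear minimization method, any positive sequence $r_k\to0$ and any $\beta\in(0,1)$. Then there are an instance in $K$ with these $f$ and $x^0$ and with $D^*(f)=\{0\}$, and indices $k_1<k_2<\dots$, such that with probability at least $1-\beta$,
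\begin{equation}\label{alt}
\text{for every }l\ge1,\quad\|x^{k_l}\|\ge\gamma\quad\text{or}\quad\Delta(x^{k_l})\ge l\,r_{k_l}.
\end{equation}
\end{theorem}
{\bf Proof.} Take $f$ from (\ref{hard}), any $x^0\in K\setminus\{0\}$, and $\gamma=\theta/18$. We construct nonrandom finite sets $V_0=\{x^0\},V_1,V_2,\ldots$ in $K$ and list their points in one sequence, set after set.

In the {\em truncated run} of the method, the query $p^k$ is answered by the first listed minimizer of $p^k$ over $V_0\cup\dots\cup V_k$. In this run $p^k$ depends only on the seed and on $V_0,\dots,V_{k-1}$. We may therefore choose $V_k$ according to the distribution of $p^k$. All queries below are those of the truncated run. At the end we show that it coincides with a true run with probability at least $1-\beta$.

\smallskip
{\em Construction.} Put $k_0=m_0=0$. Stage $l\ge1$ defines $V_k$ for $k_{l-1}<k\le k_l$. Write $P_l=\conv(V_0\cup\dots\cup V_{k_l})$ and assume inductively that $0\notin P_{l-1}$. Choose $m_l>m_{l-1}$ so large that, with $Q_l=K_{m_l}$, two conditions hold. First,
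\begin{equation}\label{kap}
\varkappa_l=\min_{x\in P_{l-1}}\sum_{i=1}^{m_l}2^{-i}\ip{e^i}x^2>0 .
\end{equation}
This is possible because the partial sums converge uniformly to $f$, which is positive on the compact set $P_{l-1}$. Second, if $l\ge2$, then with probability at least $1-\beta2^{-l}$,
\begin{equation}\label{small}
\|p^k\|_{Q_l}\le(\delta_{l-1}/3)\|p^k\|_{Q_{l-1}}\quad\text{for all $k$ of stage }l-1,
\end{equation}
where $\delta_{l-1}>0$ was fixed at the previous stage. This is possible because, for each seed, (\ref{small}) holds for all large $m_l$. Indeed, Lemma \ref{l:deep} (i) applies when the right-hand side is positive, and otherwise both sides vanish.

Now choose $k_l>k_{l-1}$ with
\begin{equation}\label{kl}
l\,r_{k_l}\le\gamma^2\varkappa_l,
\end{equation}
and put
$$
n=k_l-k_{l-1},\qquad\delta_l=\frac{\theta}{8n},\qquad\tau=\frac{\beta2^{-l-1}}{n},\qquad b_t=4\delta_l(n+1-t).
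$$
Thus $\theta/2=b_1>\dots>b_{n+1}=0$. Take an integer $\nu\ge2+8/(\delta_l\tau)$ and a James $\theta$-sequence $\{z^j\}$ in $Q_l$ indexed by $I_0=\{1,\dots,\nu^n\}$. For $t=1,\dots,n$ in turn, put $k=k_{l-1}+t$ and apply Lemma \ref{l:block} with $Q=Q_l$, $\delta=\delta_l$, $I=I_{t-1}$ and $p=p^k$. It gives a block $I_t$ and sets $Z_t$, $E_t$. Define
$$
V_k=(Z_t+b_tE_t)/3 .
$$
Since $Q_l$ is convex and symmetric and $b_t\le1$, we have $V_k\subset Q_l$.

\smallskip
{\em The points of $P_l$.} The block $I_n$ consists of one index $j^*$. Every element of $Z_1\cup\dots\cup Z_n$ has the form $z^j-z^i$ with $i<j^*<j$. So every convex combination of these elements has norm at least $\theta$. Consequently, every convex combination $v$ of the points added at stage $l$ satisfies
$$
v\in Q_l,\qquad\|v\|\ge(\theta-\theta/2)/3=3\gamma .
$$
Any $x\in P_l$ can be written as $x=\mu w+(1-\mu)v$ with such a $v$, $w\in P_{l-1}$ and $\mu\in[0,1]$. If $\mu\le\gamma$, then $\|x\|\ge\|v\|-\mu\|w-v\|\ge\gamma$. If $\mu>\gamma$, then $f(x)\ge\mu^2\varkappa_l\ge l\,r_{k_l}$ by (\ref{kap}) and (\ref{kl}), because $e^1,\dots,e^{m_l}$ vanish at $v$. Thus
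\begin{equation}\label{dich}
\|x\|\ge\gamma\quad\text{or}\quad f(x)\ge l\,r_{k_l}\qquad\forall x\in P_l .
\end{equation}
In particular $0\notin P_l$, and the construction continues.

\smallskip
{\em The instance.} Let $D$ be the closed convex hull of $0$ and all the sets $V_k$. Then $D\subset K$, $f^*=0$ and $D^*(f)=\{0\}$. The oracle returns the first listed point that minimizes $p$ over $D$, and returns $0$ if there is none. This is a valid oracle: by Lemma \ref{l:deep} (i) the listed points tend weakly to zero, so a negative minimum is attained at one of them.

\smallskip
{\em Comparison of the runs.} Consider the event that all the inequalities (\ref{b1}), (\ref{b2}) and (\ref{small}) used in the construction hold. Its probability is at least
$$
1-\sum_{l\ge1}\beta2^{-l-1}-\sum_{l\ge2}\beta2^{-l}=1-\beta .
$$
On this event let $k=k_{l-1}+t$ belong to stage $l$, and write $p=p^k$. For all $i,j\in I_t$,
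\begin{align}
3\min_{v\in V_k}\ip pv&\le\ip p{z^j-z^i}+\big(2\delta_l-(1-\delta_l)b_t\big)\|p\|_{Q_l}\notag\\
&\le\ip p{z^j-z^i}-(b_{t+1}+\delta_l)\|p\|_{Q_l},\label{dom}
\end{align}
where we used $b_t\le1$ and $b_t=b_{t+1}+4\delta_l$. A point added later in stage $l$ has the form $(z^j-z^i+be)/3$ with $i,j\in I_t$, $0\le b\le b_{t+1}$ and $e\in Q_l$. By (\ref{dom}), the value of $p$ at this point is at least $\min_{V_k}\ip p\cdot$. Next, (\ref{dom}) with $i=j$ and (\ref{small}) for stage $l+1$ give
$$
\min_{v\in V_k}\ip pv\le-(\delta_l/3)\|p\|_{Q_l}\le-\|p\|_{Q_{l+1}}.
$$
So the same conclusion holds for $0$ and for all points of later stages, since they lie in $Q_{l+1}$.

Hence the minimum of $p^k$ over $D$ is attained in $V_0\cup\dots\cup V_k$, and the oracle gives the same answer as in the truncated run. By induction on $k$, the two runs coincide on this event. Then $x^{k_l}\in P_l$ by (\ref{hull}), and (\ref{dich}) gives (\ref{alt}). \QED

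Combining the upper and lower bounds gives the characterization.

\begin{theorem}\label{t:main}
For a convex symmetric weakly compact subset $K$ of a Banach space, the following statements are equivalent.

{\rm (i)} $K$ is super weakly compact.

{\rm (ii)} There is a deterministic linear minimization method such that, on every instance in $K$, the sequence $\{x^k\}$ converges strongly to a solution and $\Delta(x^k)=O(1/k)$.

{\rm (iii)} There are a possibly randomized linear minimization method, a positive sequence $r_k\to0$ and a number $\beta_0>0$ such that, on every instance in $K$, with probability at least $\beta_0$ the sequence $\{x^k\}$ converges strongly to a solution and $\Delta(x^k)=O(r_k)$. The implied constant may depend on the instance and the seed.
\end{theorem}
{\bf Proof.} Assume (i). Replace $X$ by the closed span of $K$ with the norm from Proposition \ref{p:tro}; functionals on this subspace extend to the original space by the Hahn--Banach theorem. This change preserves (A1) and super weak compactness, and it gives (A3). Lemma \ref{l:q} supplies one function $q$ for all $D\subset K$. Apply (CGAR), counting each iteration as two steps and repeating the current output after Step 1. Theorems \ref{t:conv} and \ref{t:compl} give (ii).

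Clearly (ii) implies (iii). If (i) fails, apply Theorem \ref{t:low} with $\beta<\beta_0$. When (\ref{alt}) holds, strong convergence to the only solution $0$ forces $\Delta(x^{k_l})/r_{k_l}\to\infty$. Hence (iii) fails. \QED

In a reflexive space we may take the unit ball as $K$. Statements (ii) and (iii) then hold exactly when the space is superreflexive. They fail, for example, in the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$, where the unit vectors of the $n$-th summand form a James $2$-sequence of length $n$. The ordinary conditional gradient method still gives $\Delta(x^k)=O(1/k)$ there, but no regularization can add strong convergence and retain any rate.

\section{Conclusions}

Choosing the regularization parameter in proportion to the unspent error makes the conditional gradient method strongly convergent at the cost of a constant factor. This replaces the estimate $O(\alpha^{-1-2\sigma})$ of \cite{Kon} by the optimal $O(\alpha^{-1})$ under the same assumptions, and the method is explicit in Hilbert spaces and in $L_p$, $1<p<\infty$. In general Banach spaces it relies on renorming theorems. For problems inside a convex symmetric weakly compact set there are only two cases: strong convergence is compatible with the rate $O(1/k)$ if the set is super weakly compact, and with no rate otherwise.

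\end{document}
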